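# The Number of Time Slots Needed for Joint Power Control and Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**—The S-MAPEL algorithm of Qian and Zhang rests on the fact that M + 1 time slots realize every achievable rate vector of an M-link network. We determine how far this number can be reduced when each link may lose a fraction ε of its interference-free rate. The answer depends on an entropy-like sum of cross gains, which we call the interference load. For every gain matrix of load at most L, however dense or large, ⌈8L/ε²⌉ slots of equal length suffice. For L ≥ 28 and small ε, some networks of load at most L need Ω(L/ε²) slots, even with arbitrary slot lengths and powers. The load cannot be replaced by the total interference-to-noise ratio: with that ratio at most 40 at every transmitter and receiver, a fixed accuracy can require Ω(log M) slots. Finally, for planar networks with bounded density, bounded power-to-noise ratio and path-loss exponent above 2, O(1/ε²) slots suffice. A low-SNR construction shows that this is tight up to logarithmic factors.

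**Index Terms**—Power Control, Scheduling, Rate Region, Approximate Carathéodory Theorem, Lower Bounds.

## I. INTRODUCTION

### A. Motivation and Related Work

Scheduling enlarges the rate region of power control to its convex hull. Qian and Zhang [1, Theorem 1] used Carathéodory's theorem to represent any point of this hull by M + 1 slots. They then extended MAPEL [2] to the resulting problem in (M + 1)² variables. Slot counts linear in the network size also appear in spectrum allocation [3], [4]. The count sets both the dimension of the search and the number of power settings that a transmitter must store. We ask how much of it is needed if a small loss is acceptable.

*Motivating Example:* Take M/2 isolated pairs of links. The links of pair j jam each other and require time shares t_j and 1 − t_j. If 1, t_1, …, t_{M/2} are linearly independent over the rationals, an exact schedule needs more than M/2 slots, because each t_j must be a sum of slot lengths. Yet K equal slots meet every share to within 1/K, since the pairs can be rounded separately. In a connected network, rounding one part changes the interference in the others, and this argument fails.

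General bounds come from approximate versions of Carathéodory's theorem. Maurey's sampling argument [5], or mirror descent [6], gives a loss of O(√(log M/K)) with K slots. Reis and Rothvoss [7] improved this to O(√(log(2M/K)/K)) for K ≤ M. At fixed accuracy, these results still use order log M slots. In the related problem of fractional graph coloring, palettes of size independent of the graph are known for degree-based bounds and special graph classes [8], [9]. The palettes used in [9] for near-optimal colorings of general graphs grow with the graph.

### B. Contributions

Losses are measured relative to each link's interference-free rate.

- **An upper bound for arbitrary gains.** With K equal slots, the loss is at most √(8L/K), where L is the interference load (Theorem 1).
- **A matching lower bound.** For all L ≥ 28 and all K, the worst loss over networks of load at most L is Θ(min{1, √(L/K)}) (Theorem 2 and Corollary 1). The lower bound already holds for the max-min rate at an SNR of 0 dB.
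- **Total interference is not enough.** Bounded total interference-to-noise ratio does not give a slot count independent of M (Corollary 2).
- **Geometry does not improve the exponent.** Planar networks with bounded density, bounded power-to-noise ratio and path-loss exponent above 2 lose O(K^{−1/2}). Some of them, at low SNR, lose Ω(K^{−1/2}/log⁴K) (Theorem 3).

Several ingredients are borrowed. The upper bound uses max-weight scheduling [10] with a potential in the spirit of Blackwell approachability [11] and automated market makers [12]. The first lower bound combines the clique encoding of constraints [13], expander replacement [14] and the Welch bound [15]. The planar bound uses a dyadic decomposition like the one for functions of bounded variation [16].

### C. Organization

Section II defines the loss and the load. Section III shows that the shortfall of a max-weight slot can be written as a flow between links. Section IV turns this into a scheduling algorithm. Section V proves the matching lower bound, Section VI treats planar networks, and Section VII concludes.

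## II. SYSTEM FORMULATION

We use the model of [1]. The gain from transmitter i to receiver j is G_ij, the power limit is P_i^max, and the noise power is n_j. Put g_ij = G_ij P_i^max/n_j, and assume g_ii > 0. With powers normalized to p ∈ [0,1]^M, link i has rate

$$r_i(p)=\log_2\Big(1+\frac{g_{ii}p_i}{1+\sum_{j\ne i}g_{ji}p_j}\Big).$$

Its interference-free rate is c_i = log₂(1 + g_ii). We write ρ_i(p) = r_i(p)/c_i ∈ [0,1].

A *K-slot schedule* consists of power vectors p¹, …, p^K and lengths β^k ≥ 0 summing to one. Its rate vector is Σ_k β^k r(p^k). A vector is *achievable* if it is the rate vector of a schedule with some finite number of slots. We write x⁺ = max{x,0} and x⁻ = max{−x,0}.

**Definition 1 (Loss):** The loss δ_K of a network is the least ε ≥ 0 such that every achievable r has a K-slot schedule with rates r′_i ≥ r_i − εc_i for all i.

Thus [1, Theorem 1] gives δ_{M+1} = 0.

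**Definition 2 (Interference load):** For i ≠ j, let κ_ij = min{1, g_ij + g_ji}. The load of link i is

$$L_i=\sum_{j\ne i:\ \kappa_{ij}>0}\kappa_{ij}\ln\frac{e}{\kappa_{ij}}.$$

The load of the network is max_i L_i.

**Remark 1:** A strong interferer contributes 1 to the load, whatever its gain. One unit of coupling spread evenly over D links contributes 1 + ln D.

## III. MAX-WEIGHT POWER CONTROL AS AN EXCHANGE BETWEEN LINKS

For positive weights W_1, …, W_M, define

$$C_{ij}=\min\{W_i,\ W_j,\ \kappa_{ij}\max(W_i,W_j)\}.$$

**Lemma 1:** Let r be achievable, and put ρ*_i = r_i/c_i. Let p maximize Σ_i W_i ρ_i(p). Then there are numbers F_ij = −F_ji such that |F_ij| ≤ C_ij and, for every i,

$$\sum_jF_{ij}\ge W_i\big(\rho_i^*-\rho_i(p)\big),\qquad \sum_jF_{ij}^-\le W_i\rho_i(p).\tag{1}$$

*Proof:* Put d_i = ρ*_i − ρ_i(p) and b_ij = W_i g_ji + W_j g_ij. Partition the links into sets S, Z and T. Given a power vector q, let p′ equal q on S, zero on Z, and p on T.

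For i ∈ S, let τ_i = Σ_{j∈T} g_ji. The noise plus interference of link i under p′ is at most 1 + τ_i times its value under q. By concavity of log(1 + x),

$$\rho_i(p')\ge\frac{\rho_i(q)}{1+\tau_i}\ge\rho_i(q)-\tau_i.$$

Likewise, ρ_j(p′) ≥ ρ_j(p) − Σ_{i∈S} g_ij for j ∈ T. The weighted sum at p′ is at most that at p. Averaging q over a schedule for r gives

$$\sum_{i\in S}W_id_i\le\sum_{i\in Z}W_i\rho_i(p)+\sum_{i\in S,\,j\in T}b_{ij}.\tag{2}$$

Build a flow network with two nodes i_in and i_out for each link, and the following arcs.

| Arc | Capacity |
|---|---|
| source → i_in | W_i d_i⁺ |
| i_in → i_out | W_i(ρ_i(p) + d_i⁺) |
| i_out → sink | W_i d_i⁻ |
| i_out → j_in, j ≠ i | b_ij |

Consider any cut. Let S be the links with both nodes on the source side, Z those with only i_in there, and T the rest. The capacity of the cut is at least

$$\sum_TW_id_i^++\sum_ZW_i\big(\rho_i(p)+d_i^+\big)+\sum_SW_id_i^-+\sum_{S\times T}b_{ij}.$$

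By (2), this is at least Σ_i W_i d_i⁺. Hence a maximum flow saturates all source arcs. Let f_ij be its value on i_out → j_in, and set F_ij = f_ij − f_ji.

Flow conservation gives the first inequality in (1). The arc i_in → i_out already carries W_i d_i⁺ from the source, so Σ_j f_ji ≤ W_i ρ_i(p). This gives the second.

Finally, ρ_i(p) + d_i⁺ ≤ 1 for every i, so f_ij ≤ min{W_i, W_j, b_ij} ≤ C_ij. ∎

## IV. THE SCHEDULING ALGORITHM

### A. A Potential for Each Link

For each pair with κ_ij > 0, define

$$\varphi_{ij}(t)=\min\{1,\ e^{-t},\ \kappa_{ij}\max(1,e^{-t})\},\qquad\psi_{ij}(s)=\int_0^s\varphi_{ij}(t)\,dt.$$

The function φ_ij is continuous, positive and nonincreasing, and φ_ij(−t) = e^t φ_ij(t). Thus ψ_ij is concave and tends to −∞ as s → −∞. Moreover,

$$\psi_{ij}(s)\le\int_0^\infty\min\{e^{-t},\kappa_{ij}\}\,dt=\kappa_{ij}\ln\frac e{\kappa_{ij}}.\tag{3}$$

Since e^t φ_ij(t) is nondecreasing, for |h| ≤ 1 we have

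$$\psi_{ij}(s+h)-\psi_{ij}(s)\ge\varphi_{ij}(s)(1-e^{-h})\ge\varphi_{ij}(s)(h-h^2).\tag{4}$$

The definition of φ_ij is chosen so that

$$W_i\,\varphi_{ij}\big(\ln(W_i/W_j)\big)=C_{ij}.\tag{5}$$

**Definition 3 (State):** A state is an array x_ij = −x_ji indexed by the pairs with κ_ij > 0. The potential of link i is Ψ_i(x) = Σ_j ψ_ij(x_ij). Positive weights W define the state x^W with entries ln(W_i/W_j).

By (3), Ψ_i(x) ≤ L_i in every state. The next lemma replaces any state by one that comes from weights, without lowering any link's potential.

**Lemma 2:** For every state x, there are positive weights W with Ψ_i(x^W) ≥ Ψ_i(x) for all i.

*Proof:* Treat each connected component of the graph {ij : κ_ij > 0} separately. An isolated link may take any weight. On any other component, maximize t over real t and states y, subject to

$$\Psi_i(y)\ge\Psi_i(x)+t\quad\text{for all }i.\tag{6}$$

The point (y,t) = (x,0) is feasible. When t ≥ 0, (3) and (6) bound each y_ij from below, and antisymmetry bounds it from above. So the maximum is attained, with t ≥ 0.

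The program is convex, and it is strictly feasible for negative t. Its Lagrange multipliers satisfy W_i ≥ 0, Σ_i W_i = 1, and

$$W_i\varphi_{ij}(y_{ij})=W_j\varphi_{ij}(-y_{ij}).$$

Hence W_i = e^{y_ij} W_j on every edge. By connectivity, all W_i are positive and y = x^W. ∎

### B. The Algorithm

**Algorithm 1.** The input is an achievable r, an integer K and a parameter θ ∈ (0,1]. Set x⁰ = 0. For k = 1, …, K:

1. Obtain weights W from x^{k−1} by Lemma 2.
2. Let p^k maximize Σ_i W_i ρ_i(p).
3. Obtain F from W and p^k by Lemma 1.
4. Set x^k_ij = ln(W_i/W_j) + θF_ij/C_ij whenever κ_ij > 0.

Output p¹, …, p^K, each with length 1/K.

### C. Performance Guarantee

**Theorem 1:** In every network, the rates r′ produced by Algorithm 1 satisfy

$$r_i'\ge(1-2\theta)\,r_i-\frac{c_iL_i}{\theta K}\quad\text{for all }i.$$

Consequently, a network of load at most L, where L > 0, has δ_K ≤ √(8L/K).

*Proof:* In iteration k, apply (4) with h = θF_ij/C_ij. Then |h| ≤ θ, so h² ≤ θ|h|. By Lemma 2 and (5),

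$$\Psi_i(x^k)-\Psi_i(x^{k-1})\ge\frac1{W_i}\sum_j\big(\theta F_{ij}-\theta^2|F_{ij}|\big).$$

Since |F_ij| = F_ij + 2F_ij⁻, (1) bounds the right side from below by

$$\theta\big[(1-\theta)\rho_i^*-(1+\theta)\rho_i(p^k)\big].$$

Sum over k, and use Ψ_i(x⁰) = 0 and Ψ_i(x^K) ≤ L_i. This gives

$$(1+\theta)r_i'\ge(1-\theta)r_i-\frac{c_iL_i}{\theta K},$$

which implies the first claim.

For the second, take θ = √(L/(2K)) if this is at most 1, and use r_i ≤ c_i. Otherwise the claim follows from δ_K ≤ 1. ∎

**Remark 2:** Suppose that all rates, including any minimum-rate requirements, may be relaxed by εc_i. Then the formulation of [1] needs only ⌈8L/ε²⌉(M + 1) variables, for any nondecreasing utility. This is not a polynomial-time algorithm. Step 2 is the weighted sum-rate problem treated by MAPEL, which is NP-hard [17].

**Remark 3:** The vector p′ in Lemma 1 is on-off whenever p and q are. So Theorem 1 also holds with both the target and the schedule restricted to on-off powers.

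## V. A MATCHING LOWER BOUND

**Theorem 2:** For all integers m, K ≥ 1, there is a network with g_ii = 1, g_ij = g_ji, Σ_{j≠i} g_ij = 40 and load at most 28m, with the following properties.

- Rate 1/4 is achievable on all links simultaneously.
- Every K-slot schedule gives some link a rate of at most

$$\frac14-\frac1{3000}\min\Big\{1,\sqrt{m/K}\Big\}.$$

We use two published results.

- *Expanders* [18]. For even D ≥ 4 and every sufficiently large order, there is a simple D-regular graph whose nontrivial adjacency eigenvalues have absolute value at most 2√D.
- *Welch bound* [15]. Unit vectors v_1, …, v_n in ℝ^K satisfy

$$\frac1{n^2}\sum_{a,b}\langle v_a,v_b\rangle^{2m}\ge\frac1B,\qquad B=\binom{K+m-1}{m}.\tag{7}$$

### A. The Network

Let D = 16^m. Choose n ≥ 2B so that an expander of degree D on n − 1 vertices exists.

For each pair e = {a,b} ⊂ {1, …, n}, create a *group* of four links (e,σ), one for each map σ: e → {−1,1}. For each index a, place a copy H_a of the expander on the n − 1 pairs containing a. All direct gains are 1. The cross gains are:

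- 12 between distinct links of one group;
- 1/D between (e,σ) and (e′,σ′) if e and e′ are adjacent in H_a and σ(a) ≠ σ′(a);
- zero otherwise.

Each link has 3 strong and 4D weak interferers. Its cross gains therefore sum to 40, and its load is 3 + 8 ln(eD/2) ≤ 28m, where e here is Euler's number.

For X ∈ {−1,1}^n, activate at full power the link of each group that agrees with X. The active links do not interfere. Averaging over all X gives every link rate 1/4.

### B. Proof of Theorem 2

Take a K-slot schedule in which all rates are at least 1/4 − ε, with ε ≥ 0. Probabilities and expectations refer to a slot drawn according to β. We show that the schedule defines n nearly orthogonal vectors in ℝ^K.

*1) Each group has essentially one active link.* In a given slot, call a link of largest power in group e its *leader*, and denote its label by σ_e. Let y_e be its power. Let q ≤ 3y_e be the total power of the other three links, and let I be the leader's interference from other groups. Put

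$$u_e=1-\frac{y_e}{1+12q+I}\in[0,1].$$

The leader's rate is log₂(2 − u_e) ≤ 1 − u_e/(2 ln 2). Also,

$$u_e\ge\frac{12q}{1+12q}\ge\frac{4q}{1+12y_e}.$$

So the other three links have total rate at most

$$\frac{q}{(1+12y_e)\ln2}\le\frac{u_e}{4\ln2}.$$

The group's sum rate is thus at most 1 − u_e/3. Its average is at least 1 − 4ε, and therefore

$$\mathbb E\,u_e\le12\varepsilon.\tag{8}$$

Link (e,σ) has rate at most 1{σ_e = σ} + u_e/2 in each slot. Hence Pr(σ_e = σ) ≥ 1/4 − 7ε for all four labels. For e = {a,b}, it follows that

$$|\mathbb E\,\sigma_e(a)\sigma_e(b)|\le28\varepsilon.\tag{9}$$

*2) Neighboring leaders agree.* Fix a ∈ e, and let e′ range over the D neighbors of e in H_a. Put

$$J=\frac1D\sum_{e'}y_{e'}\,\mathbf 1\{\sigma_e(a)\ne\sigma_{e'}(a)\}.$$

Then J ≤ 1 and J ≤ I, so u_e ≥ J/(1 + J) ≥ J/2. Using y_{e′} ≥ 1 − u_{e′} and (8), we obtain

$$\frac1D\sum_{e'}\Pr\big(\sigma_e(a)\ne\sigma_{e'}(a)\big)\le36\varepsilon.\tag{10}$$

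*3) Leaders agree with the majority.* In each slot, let X_a be a majority value of σ_e(a) over the pairs e containing a. Put z_a(e) = Pr(σ_e(a) ≠ X_a). Let A be the adjacency matrix of H_a divided by D, and let Π be the operator that averages over its vertices.

The nontrivial eigenvalues of A are at most 1/2. So a minority of density ν ≤ 1/2 makes at least a fraction ν(1 − ν) ≥ ν/2 of the edges disagree. By (10), Πz_a ≤ 72ε.

The triangle inequality and (10) also give the pointwise bound z_a ≤ 36ε + Az_a.

Use norms with respect to the uniform probability measure. The operator A − Π has norm at most 2/√D on L² and at most 2 on L^∞. By Riesz–Thorin interpolation, its norm on L^{2m} is at most 2D^{−1/(2m)} = 1/2. Hence

$$\|z_a\|_{2m}\le36\varepsilon+72\varepsilon+\tfrac12\|z_a\|_{2m},$$

so that

$$\|z_a\|_{2m}\le216\varepsilon.\tag{11}$$

*4) The majorities need many dimensions.* Let v_a ∈ ℝ^K have k-th coordinate √(β^k) times the value of X_a in slot k. This is a unit vector. By (9), for e = {a,b},

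$$|\langle v_a,v_b\rangle|\le28\varepsilon+2z_a(e)+2z_b(e).$$

By (11), the L^{2m} norm of these inner products over ordered pairs a ≠ b is at most 892ε. Now (7) gives

$$(892\varepsilon)^{2m}\ge\frac1B-\frac1n\ge\frac1{2B}.$$

Since B ≤ (2.72(K + m)/m)^m, we conclude that

$$(892\varepsilon)^2\ge\frac{m}{5.44\,(K+m)}\ge\frac{\min\{1,m/K\}}{11}.$$

Finally, 892√11 < 3000. ∎

### C. Consequences

**Corollary 1:** For L ≥ 28 and K ≥ 1, the supremum of δ_K over networks of load at most L satisfies

$$\frac1{22500}\min\Big\{1,\sqrt{L/K}\Big\}\le\sup\delta_K\le\min\Big\{1,\sqrt{8L/K}\Big\}.$$

For 0 < ε < 1/22500, the number of slots that guarantees loss at most ε in this class is therefore Θ(L/ε²).

*Proof:* Combine Theorem 1 with Theorem 2 for m = ⌊L/28⌋ ≥ L/56. ∎

**Corollary 2:** For every M ≥ 768, some M-link network with g_ij = g_ji and Σ_{j≠i} g_ij ≤ 40 has δ_K ≥ 1/3000 for all K ≤ log₂₅₆(M/3).

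*Proof:* Take K = m = ⌊log₂₅₆(M/3)⌋ in the construction, and use the complete graph on D + 1 vertices as the expander. Then n = D + 2 ≥ 4^m ≥ 2B. The network has 2n(n − 1) ≤ 3·256^m ≤ M links. Add isolated links to reach M. Smaller values of K follow because δ_K is nonincreasing. ∎

Thus Theorem 1 becomes false if the logarithm is removed from Definition 2.

## VI. PLANAR PATH-LOSS NETWORKS

The gains in Theorem 2 come from expanders, whereas the experiments in [1] use path loss in the plane. We now show that this geometry does not change the exponent of K.

**Definition 4 (Planar network):** A network is (α, A₀, B₀)-planar if:

- G_ij = d_ij^{−α}, where d_ij is the distance in the plane from transmitter i to receiver j;
- P_i^max/n_j ≤ A₀ for all i and j;
- each unit disc contains the transmitters of at most B₀ links and the receivers of at most B₀ links.

**Theorem 3:** Let α > 2.

(a) Every (α, A₀, B₀)-planar network has δ_K ≤ C/√K, where C depends only on α, A₀ and B₀.

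(b) For every K ≥ 2, there is an (α, 1, 142)-planar network with

$$\delta_K\ge\frac{c}{\sqrt K\,\log^4K},$$

where c > 0 is absolute. It has O(K log³K) links, equal power limits, equal noise powers, and link lengths in [1,16]. Its SNRs tend to zero as K grows.

The proof is given in the Appendix. The network in (b) stores one binary word throughout a square region and evaluates a different parity of it at each location. A slot may use different words in different subregions, but it then loses rate along their boundaries. We show that this freedom adds too little to what K slots can express.

## VII. CONCLUSION

When a loss of ε times the interference-free rate is allowed, the M + 1 slots underlying S-MAPEL can be replaced by ⌈8L/ε²⌉. For L ≥ 28 and small ε, this order cannot be improved in either parameter over networks of load at most L. Planar geometry saves at most logarithmic factors in 1/ε in the worst case.

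These are statements about classes of networks, and a particular network may need far fewer slots. The constants have not been optimized. We have not determined whether Theorem 3(b) holds at a fixed SNR, or whether its logarithmic factor can be removed.

## APPENDIX

### A. Proof of Theorem 3(a)

Let Λ(x) = x ln(e/x) on (0,1], with Λ(0) = 0 and Λ(x) = 1 for x > 1. This function is nondecreasing and concave, and hence subadditive. Therefore

$$L_i\le\sum_{j\ne i}\big[\Lambda(g_{ij})+\Lambda(g_{ji})\big].$$

An annulus with radii t and t + 1 contains O(B₀(t + 1)) transmitters and receivers. So L_i is at most a constant times

$$B_0\Big(1+\sum_{t\ge1}t\,\Lambda(A_0t^{-\alpha})\Big).$$

This is finite for α > 2. Apply Theorem 1. ∎

### B. Proof of Theorem 3(b)

All implied constants are absolute. Let N = 4^ℓ, with ℓ ≥ 1, be the least power of 4 such that

$$(27N^2)^{2K}<2^N.\tag{12}$$

Then K ≤ N = O(K log K). Put s = 2ℓ + 1 = O(log K).

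*1) Variables and equations.* Take a 2^ℓ × 2^ℓ array of *blocks*. Label the blocks bijectively by the vectors a ∈ {0,1}^s with a_s = 1. For ω ∈ {0,1}^s, define h_ω ∈ ℝ^N by

$$h_\omega(a)=(-1)^{\sum_ja_j\omega_j}.$$

These vectors are the N orthogonal Walsh functions and their negatives.

Divide each block into s × s *cells*. Each cell holds two binary variables, H and V. The j-th diagonal cell of a block holds two more, z_j and w_j. Impose the following equations:

- horizontally adjacent cells have equal H, and vertically adjacent cells have equal V, also across block boundaries;
- H = V in each diagonal cell;
- z_{j−1} + a_j H = z_j + 2w_j in the j-th diagonal cell of block a, where z_0 = 0.

Each ω determines a solution, with H = ω_j in row j and V = ω_j in column j of every block. In this solution, (−1)^{z_s} = h_ω(a) in block a.

Call two variables *nearby* if their cells are equal or share a side or a corner. The variables in any one equation are pairwise nearby.

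*2) The network.* Give each variable u two nodes, u⁰ and u¹. Draw each cell as a 3 × 3 patch of the lattice (2ℤ)², and put its at most eight nodes at distinct points of the patch.

Create a link for every ordered pair of distinct nodes whose variables are equal or nearby. Its transmitter is at the first node. Its receiver is at the second node, shifted by (η,0). Each node has at most 71 outgoing and 71 incoming links, so M = O(Ns²) = O(K log³K).

Let τ ∈ (0,1) be chosen at the end. Set all noise powers to 1 and all power limits to P = τ/M. Define η < 1 by Pη^{−α} = τ^{−2}. The claims about density and link lengths follow from the placement.

The normalized gain from a transmitter to a receiver is τ^{−2} if they belong to the same node, and at most P otherwise. This has two consequences.

First, select any set of nodes, and activate at full power all links from selected to unselected nodes. Every active link suffers interference at most τ, so its normalized rate is at least 1 − τ.

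Second, take an arbitrary power vector. Say that a node *sends* if one of its outgoing links has normalized power above τ. Since g_ii ≤ 1, we have ρ_i ≤ 2p_i/(1 + I_i), where I_i is the interference. Hence every link x → y satisfies

$$\rho_{x\to y}\le\mathbf 1\{x\text{ sends and }y\text{ does not}\}+2\tau.\tag{13}$$

*3) Decoding a schedule.* Let v ∈ ℝ^N have Euclidean norm at most 1. Its coefficients in the Walsh basis have absolute sum at most 1, by Cauchy–Schwarz. So v = E_μ h_ω for some distribution μ on ω.

Time-share the solutions according to μ, selecting node u^b when u = b. Take a K-slot schedule within loss δ_K of the resulting rates, and put ε = δ_K + 3τ. Let Pr refer to a slot drawn according to its length. By Step 2, every link x → y satisfies

$$\Pr(x\text{ sends and }y\text{ does not})\ge\mu(x\text{ is selected and }y\text{ is not})-\varepsilon.\tag{14}$$

In each slot, decode u as 1 if u¹ sends, and as 0 otherwise. Apply (14) to the two links between u⁰ and u¹. It shows that exactly one of these nodes sends, with probability at least 1 − 2ε.

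For distinct nearby variables u and u′, apply (14) to the link from u^b to (u′)^{1−b′}. This gives

$$\Pr(u=b,\ u'=b')\ge\mu(u=b,\ u'=b')-5\varepsilon.$$

So every nearby pair has its ideal joint distribution up to O(ε).

The squared residual of an equation is an integer-valued quadratic polynomial, with bounded coefficients, in at most four nearby variables. It vanishes under μ. Hence each equation fails with probability O(ε).

Call a block *faulty* in slot k if an equation involving one of its variables fails. Let Z_k be the set of faulty blocks, and let f_k(a) be the decoded value of (−1)^{z_s} in block a. Then

$$\sum_k\beta^k|Z_k|=O(\varepsilon s^2N),\qquad\Big\|v-\sum_k\beta^kf_k\Big\|_2=O(\varepsilon\sqrt N).\tag{15}$$

In slot k, a nonfaulty block a stores a word ω with f_k(a) = h_ω(a). Two nonfaulty blocks that share a side store the same word.

*4) Decomposing one slot.* An *atom* is a unit vector h_ω 1_Q/t, where Q is a dyadic square of blocks with side t. There are at most 3N² atoms.

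We claim that f_k is a multiple of one atom, plus a combination of atoms whose coefficients have absolute sum at most (8ℓ + 1)|Z_k|.

Suppose that Q has side t and contains fewer than t faulty blocks. Then it has a fault-free row and a fault-free column. Every such row meets every such column, so they all store one word ω. Put h^Q = h_ω in this case, and h^Q = 0 otherwise.

Let Q₀ be the whole array, and let Q′ denote the parent of Q. Telescoping gives

$$f_k=h^{Q_0}+\sum_{Q\ne Q_0}\big(h^Q-h^{Q'}\big)1_Q+f_k1_{Z_k}.$$

Consider the term of a square Q with side t. If |Z_k ∩ Q′| < t, some fault-free row of Q′ passes through Q. Then h^Q = h^{Q′}, and the term vanishes. Otherwise the term uses at most two atoms, each with a coefficient of size t ≤ |Z_k ∩ Q′|.

Each parent has four children, so each of the ℓ levels contributes at most 8|Z_k|. The last term contributes |Z_k|. This proves the claim.

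*5) Counting dimensions.* By Step 4 and (15), Σ_k β^k f_k is a combination of K atoms plus a remainder. The remainder is a combination of atoms with absolute coefficient sum R = O(εs³N).

Apply Maurey's argument [5]. Sample K signed atoms of the remainder independently, with probabilities proportional to the absolute coefficients, and multiply their average by R. The result has the remainder as its mean, and its mean squared error is at most R²/K.

Since N ≥ K, every v in the unit ball is therefore within distance

$$O\big(\varepsilon s^3N/\sqrt K\big)\tag{16}$$

of the span of some 2K atoms.

Suppose that the bound (16) were at most 1/4. There are at most (3N²)^{2K} such spans. The unit ball of each has a 1/4-net of at most 9^{2K} points. So (27N²)^{2K} balls of radius 1/2 would cover the unit ball of ℝ^N. Comparing volumes contradicts (12).

It follows that

$$\delta_K+3\tau=\Omega\Big(\frac{\sqrt K}{s^3N}\Big)=\Omega\Big(\frac1{\sqrt K\,\log^4K}\Big).$$

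The implied constant does not depend on τ. Choosing τ small enough completes the proof. ∎
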